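# Regression with a Covariate Subject to Limit of Detection: a Sharp Tail Condition and an Estimator That Does Not Need It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Nan fit a generalized linear model with a left-censored covariate by inserting a residual Kaplan–Meier estimator into the likelihood. Their theorem assumes bounded covariates and a fixed truncation point, and they leave open whether the untruncated estimator is asymptotically normal. We settle this question. When the censored covariate has an effect, the estimator has a centred normal limit at rate $n^{1/2}$ if and only if the error tail is negligible relative to the tail of the residual censoring variable. Otherwise we give its sharp rate. For normal covariates and errors, the threshold is a coefficient of determination of one half. Fixed truncation generally makes the estimator inconsistent. We then construct a tail-corrected estimator that is $n^{1/2}$-consistent with no tail condition. In linear and Poisson regression, and in logistic regression under an identifiability condition, it is asymptotically normal and at least as efficient as complete case analysis, and we characterize when it is strictly better.

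## 1. Introduction

An assay cannot quantify a concentration below its limit of detection, so exposure studies often contain a left-censored covariate. Discarding the censored subjects is valid but wastes information. Substituting a constant causes bias, and a parametric model for the unobserved values is hard to check (Nie et al., 2010).

Kong and Nan (2016) describe the censored covariate by an accelerated failure time model. They estimate its error distribution from the residuals and maximize the resulting pseudo-likelihood. Their main theorem asserts consistency and asymptotic normality when the covariates are bounded and the likelihood integrals stop at a fixed point. For practice they suggest integrating up to the largest residual, and they note that asymptotic normality will be difficult to establish with unbounded covariates. Throughout we refer to the arXiv version of their paper.

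Chen et al. (2022) extend the method to several censored covariates. J. Zhang et al. (2025) extend it to conditional mean models, again with a constant truncation point. For the residual Kaplan–Meier estimator with unbounded covariates, Ding and Nan (2015), building on Lai and Ying (1991), obtain the rate $n^{-1/8}$. The efficient estimators of Lee et al. (2024) and Z. Zhang et al. (2025) concern random censoring and models that leave the covariate distribution unrestricted. Lotspeich and Garcia (2025) point out that ignoring the tail biases conditional mean imputation.

We give two theorems. Theorem 1 is a necessary and sufficient condition for asymptotic normality of the untruncated estimator. It dispenses with bounded support, a unique root and a lower bound on the likelihood. It also shows that the estimator can converge more slowly than complete case analysis. Theorem 2 removes the tail condition by changing the second stage. To our knowledge, it is the first result that secures a gain over complete case analysis in this model when part of the error distribution can never be observed.

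Whole-line theory for the Kaplan–Meier estimator without estimated parameters is due to Gill (1983), Ying (1989), Stute (1995) and Chen and Lo (1997). The dependence of its rate on the two tails is known from that work. Our correction uses two existing ideas: estimating functions that are unbiased for every latent distribution (Tsiatis and Ma, 2004; Bonhomme, 2012), and weights that trade variance against worst-case bias (Donoho, 1994; Hirshberg and Wager, 2021). Regularity conditions are in the Appendix, and proofs follow it.

## 2. The semiparametric model

Let $Y$ be the response, $X\in\mathbb R^p$ the fully observed covariates, and $Z\ge0$ a concentration with detection limit $L>0$. Write $Z=h(T)$, where $h$ is known, nonnegative, continuous and strictly decreasing, such as $h(t)=e^{-t}$. Then $h$ extends continuously to $t=\infty$. With $C=h^{-1}(L)$, we observe $n$ independent copies of
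$$O=(Y,X,V,\Delta),\qquad V=\min(T,C),\quad \Delta=1(T\le C).$$

Put $D(t)=(1,X',h(t))'$ and $\theta=(\beta',\gamma)'$. Given $T=t$ and $X$, the response has density
$$f_{\theta,\phi}(y\mid t,X)=\exp\left[\frac{yD(t)'\theta-b\{D(t)'\theta\}}{\phi}+c(y,\phi)\right].$$
True values carry the subscript $0$. The covariate model is
$$T=X'\alpha_0+\varepsilon,$$
where $\varepsilon$ is independent of $X$. Its unknown distribution $\eta$ has density $q$, survival function $S$, hazard $\lambda$ and cumulative hazard $\Lambda$.

On the residual scale, $\varepsilon$ is censored by $R=C-X'\alpha_0$. Define
$$U=\min(\varepsilon,R),\qquad G(t)=\mathrm{pr}(R\ge t),\qquad H(t)=\mathrm{pr}(U\ge t)=S(t)G(t).$$
Let $\tau_S$ and $\tau_G$ be the right endpoints, possibly infinite, of the supports of $\varepsilon$ and $R$. If $\tau_G<\tau_S$, the residuals carry no information on the shape of $\eta$ beyond $\tau_G$.

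## 3. The pseudo-likelihood method and a tail correction

*Stage 1.* Compute the complete case estimators $\tilde\theta_n$ and $\hat\phi_n$, and an estimator $\hat\alpha_n$ such as the Gehan rank estimator. Let $\hat S_\alpha$ be the Kaplan–Meier survival function of the residuals $U_i(\alpha)=V_i-X_i'\alpha$. Write $\hat S=\hat S_{\hat\alpha_n}$, and let $\hat\eta$ be the measure formed by its jumps. The mass left unassigned is $\hat\pi_n=\hat S(\infty)$.

*Stage 2.* For $\tau\le\infty$, the estimator $\hat\theta_{n,\tau}$ of Kong and Nan maximizes over $\Theta$
$$pl_n(\theta)=\mathbb P_n\left\{\Delta\log f_{\theta,\hat\phi_n}(Y\mid V,X)+(1-\Delta)\log\int_{(C-X'\hat\alpha_n,\tau]}f_{\theta,\hat\phi_n}(Y\mid u+X'\hat\alpha_n,X)\,d\hat\eta(u)\right\}.$$
Here $\mathbb P_n$ is the sample average, and a subject whose integral is zero is omitted. The untruncated estimator is $\hat\theta_n=\hat\theta_{n,\infty}$.

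*Stage 2′.* Our alternative treats the tail of $\eta$ as a nuisance parameter. Fix a compact set $\mathcal X_0$ and a number $\tau$ with
$$\mathrm{pr}(X\in\mathcal X_0)>0,\qquad \max_{x\in\mathcal X_0}(C-x'\alpha_0)<\tau<\min(\tau_S,\tau_G).\tag{1}$$
Let $\mathcal N$ be the set of probability measures on $[\tau,\infty]$, which is compact in the weak topology. Let $\nu_0$ be the law of $\varepsilon$ given $\varepsilon>\tau$.

For $x\in\mathcal X_0$ and $\nu\in\mathcal N$, let $P_{x,\nu}$ be the law that $Y$ would have given $X=x$ and $\Delta=0$ if the error distribution were $\eta|_{(-\infty,\tau]}+S(\tau)\nu$. Denote its mean and variance by $m(x,\nu)$ and $\sigma^2(x,\nu)$. A hat on these quantities means that the Stage 1 estimates have been inserted. The $j$th coordinate of $\theta_0$ is estimated in three steps.

(a) *A confidence set for the tail.* With $n_0=\lfloor n^{1/3}\rfloor$, define
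$$\mathrm{KS}(\nu)=\sup_{x,y}\Big|\frac1{n_0}\sum_{i\le n_0}(1-\Delta_i)1(X_i\in\mathcal X_0,X_i\le x)\{1(Y_i\le y)-\hat P_{X_i,\nu}(-\infty,y]\}\Big|.$$
Let $\hat\nu$ be a minimizer, and put $\hat{\mathcal N}=\{\nu:\mathrm{KS}(\nu)\le \mathrm{KS}(\hat\nu)+n_0^{-1/3}\}$.

(b) *The Stage 1 covariance.* Add a point $*$ to $\mathcal X_0$, with $\hat m(*,\nu)=\tilde\theta_{nj}$ and $m(*,\nu)=\theta_{0j}$. Repeat Stage 1 on $n_1=\lfloor n^{1/2}\rfloor$ disjoint blocks of size $n_1$. For block $k$ put $z_k(x)=n_1^{1/2}\{\hat m_k(x,\hat\nu)-\hat m(x,\hat\nu)\}$, and set
$$\hat\kappa(x_1,x_2)=\frac{\mathrm{med}_k\{z_k(x_1)+z_k(x_2)\}^2-\mathrm{med}_k\{z_k(x_1)-z_k(x_2)\}^2}{4\,\mathrm{med}(\chi^2_1)}.$$

(c) *The weights.* Let $\mathcal J=\{i>n_0:\Delta_i=0,X_i\in\mathcal X_0\}$, and let $Q_n$ put mass $1/n$ at $X_i$ for each $i\in\mathcal J$. Define
$$\hat{\mathcal V}(w)=\hat\kappa(*,*)-2\int\hat\kappa(*,\cdot)w\,dQ_n+\iint\hat\kappa(x_1,x_2)w(x_1)w(x_2)\,dQ_n\,dQ_n+\int\hat\sigma^2(\cdot,\hat\nu)w^2dQ_n,$$
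$$\Gamma_n(w;\mathcal M)=\sup_{\nu_1,\nu_2\in\mathcal M}\int w\{\hat m(\cdot,\nu_1)-\hat m(\cdot,\nu_2)\}\,dQ_n .$$
Let $\hat w$ minimize
$$\hat{\mathcal V}(w)+n\,\Gamma_n(w;\hat{\mathcal N})^2+n^{1/2}\,\Gamma_n(w;\mathcal N)^2\tag{2}$$
over the finite-dimensional space $L_2(Q_n)$. Set $\hat w=0$ instead if $|\tilde\gamma_n|\le n^{-1/4}$ or if $\hat{\mathcal V}$ is not strictly convex. The tail-corrected estimator is
$$\check\theta_{nj}=\tilde\theta_{nj}+\frac1n\sum_{i\in\mathcal J}\hat w(X_i)\{Y_i-\hat m(X_i,\hat\nu)\}.$$
Any quantity that is undefined in a particular sample is set to zero.

## 4. Asymptotic properties

The behaviour of $\hat\theta_n$ is governed by
$$r_n=\sup_{t<\tau_S}\min\left[S(t),\left\{\frac{S(t)}{nG(t)}\right\}^{1/2}\right].$$
When $\tau_S\le\tau_G$, we have $n^{-1/2}\le r_n\to0$, and $n^{1/2}r_n$ increases to $\sup_{t<\tau_S}\{S(t)/G(t)\}^{1/2}$.

**Theorem 1.** (Consistency, rate and asymptotic normality.) *Suppose Conditions 1–4 hold and $\tau_S\le\tau_G$.*

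*(i) $\hat\theta_n-\theta_0=O_p(r_n)$.*

*(ii) If*
$$S(t)/G(t)\to0\qquad(t\uparrow\tau_S),\tag{3}$$
*then $n^{1/2}(\hat\theta_n-\theta_0)$ converges in distribution to $N\{0,E(\iota^{\otimes2})\}$, with $\iota$ given in (14).*

*(iii) If $\gamma_0\ne0$ and (3) fails, then $n^{1/2}(\hat\theta_n-\theta_0)$ has no mean zero normal limit, and $\hat\theta_n-\theta_0$ is not $o_p(r_n)$.*

*In particular, when $\gamma_0\neq0$, the estimator is $n^{1/2}$-consistent if and only if $S/G$ is bounded on $(-\infty,\tau_S)$.*

Truncation does not avoid the difficulty. Read literally, Condition 4 of Kong and Nan requires $\tau\le C-x'\alpha$ for every $x$. The integral that their Condition 9 bounds away from zero then has an empty range. The natural weakening is $\tau<\min(\tau_S,\tau_G)$, but under it the estimator is generally inconsistent.

**Proposition 1.** *Suppose Conditions 1–3 hold, $\gamma_0\ne0$ and $\tau<\min(\tau_S,\tau_G)$. Suppose also that $q(\tau)>0$, $\mathrm{pr}(R<\tau)>0$ and $\mathrm{pr}(R=\tau)=0$. Then $\mathrm{pr}(|\hat\theta_{n,\tau}-\theta_0|>\delta)\to1$ for some $\delta>0$.*

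To describe the corrected estimator, let $Q(\cdot)=\mathrm{pr}(\Delta=0,X\in\mathcal X_0\cap\cdot)$. The weights that are insensitive to the tail form the closed subspace
$$\mathcal W=\Big\{w\in L_2(Q):\int w\,m(\cdot,\nu)\,dQ\text{ does not depend on }\nu\Big\}.$$
Let $\iota_\theta$ and $\Sigma_c$ be the influence function and asymptotic variance of $\tilde\theta_n$. Let $\xi_{x,\nu}$ be the influence function of $\hat m(x,\nu)$, given by Lemma 5. For $w\in\mathcal W^{p+2}$, extended by zero outside $\mathcal X_0$, put
$$\Sigma(w)=\mathrm{var}\Big[\iota_\theta+(1-\Delta)w(X)\{Y-m(X,\nu_0)\}-\int w(x)\xi_{x,\nu_0}\,dQ(x)\Big].\tag{4}$$

**Theorem 2.** (No tail condition.) *Suppose Conditions 1–3 and 5 hold.*

*(i) $\check\theta_n-\theta_0=O_p(n^{-1/2})$. If $\gamma_0=0$, then $\check\theta_n=\tilde\theta_n$ with probability tending to one.*

*(ii) If Condition 6 also holds, then $n^{1/2}(\check\theta_n-\theta_0)$ converges in distribution to $N(0,\Sigma_\tau)$, where $\Sigma_\tau$ is the smallest of the matrices $\Sigma(w)$ in the positive semidefinite order. Moreover, $\Sigma_\tau\le\Sigma_c$ and*
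$$\mathrm{rank}(\Sigma_c-\Sigma_\tau)=\dim\Big\{\int w\,\partial_\theta m(\cdot,\nu_0)\,dQ:w\in\mathcal W\Big\}.\tag{5}$$

In linear and Poisson regression, Condition 6 holds whenever $\gamma_0\neq0$. For these models $\check\theta_n$ is therefore asymptotically normal at every $\theta_0$, including when $\tau_G<\tau_S$.

## 5. Examples

### 5.1 Normal covariates and errors

Consider linear or logistic regression with $h(t)=e^{-t}$. Let $X$ and $\varepsilon$ be nondegenerate normal, and let $\alpha_0\ne0$ and $\gamma_0\ne0$. Conditions 1–4 hold, as explained in the Appendix. Put $\varrho=\mathrm{var}(X'\alpha_0)/\mathrm{var}(T)$. Then $S=H^{\varrho+o(1)}$ in the right tail, and Theorem 1 gives three cases.

- If $\varrho>1/2$, then (3) holds and $\hat\theta_n$ is asymptotically normal.
- If $\varrho=1/2$, then (3) holds exactly when $E\varepsilon<ER$, that is, when less than half of the population is below the detection limit.
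- If $\varrho<1/2$, then $r_n=n^{-\varrho+o(1)}$, which is slower than the complete case rate.

Theorem 2 applies for every $\varrho$.

### 5.2 The gain over complete case analysis

In linear regression with $h(t)=e^{-t}$ and $\gamma_0\neq0$, the space $\mathcal W^\perp$ is spanned by the single function $e^{-x'\alpha_0}/S(C-x'\alpha_0)$. Also,
$$\partial_\theta m(x,\nu_0)=\{1,x',E(Z\mid X=x,\Delta=0)\}'.$$
By (5), the gain has rank at least $p$ whenever $Q$ is not concentrated on a hyperplane. If these $p+3$ functions are linearly independent in $L_2(Q)$, every nonzero linear combination of the coefficients is estimated with strictly smaller variance.

For any response distribution, $m(x,\nu)$ depends on $x$ only through the two indices $x'\alpha_0$ and $(1,x')\beta_0$. Hence each coordinate of $X$, centred under $Q$ given these indices, lies in $\mathcal W$. The derivative of $m$ in the coefficients of $X$ is $x$ times a positive function of the indices. The rank in (5) is therefore at least the rank of the mean conditional covariance of $X$ given the indices.

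## 6. Discussion

The proof of Theorem 1 shows that the nonnormal part of $\hat\theta_n-\theta_0$ is a fixed vector times the observable mass $\hat\pi_n$. A large value of $n^{1/2}\hat\pi_n$ is thus a warning against the two-stage estimator. In the normal cases of either theorem, subsampling provides confidence intervals without evaluating the variance (Politis and Romano, 1994).

The results are pointwise in the underlying distribution. They concern the canonical link and one censored covariate, which must be bounded below. This excludes an unbounded log-concentration as a regressor. The optimality in Theorem 2 is among the weights in $\mathcal W$ for the chosen $(\mathcal X_0,\tau)$, and we do not claim full semiparametric efficiency. We have not studied finite-sample performance.

## Appendix: regularity conditions

**Condition 1.** The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The function $b$ is finite with $\ddot b>0$ on $\mathbb R$, $\mathrm{pr}(\Delta=0)>0$, and $E\{\Delta D(V)^{\otimes2}\}$ is positive definite. Further, $EB^4<\infty$, where
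$$B=1+|X|+h(V)+\sup_{\theta\in\Theta,\,t\ge V}\big[|\dot b\{D(t)'\theta\}|+\ddot b\{D(t)'\theta\}\big].$$

**Condition 2.** The density $q$ is absolutely continuous, and $I=\int\dot q^2/q<\infty$.

**Condition 3.** The estimator $\hat\alpha_n$ uses only the $(X_i,V_i,\Delta_i)$, and $\hat\phi_n$ uses no response of a censored subject. Both are asymptotically linear, with mean zero, square-integrable influence functions $\iota_\alpha(X,V,\Delta)$ and $\iota_\phi$.

**Condition 4.** There are $K<\infty$ and $t_0$ with $\mathrm{pr}(R>t_0)>0$ such that, for all $\delta>0$ and $t\in[t_0,\tau_S)$,
$$\mathrm{pr}\{|R-t|\le\delta(1+|X|)\}\le K\{\delta G(t)^{1/2}+\delta^2\}.$$

**Condition 5.** Relation (1) holds, and $h$ has a uniformly continuous derivative on $[C,\infty)$. Either $\phi_0$ is known and $\hat\phi_n=\phi_0$, or the response is normal.

**Condition 6.** If $P_{x,\nu}=P_{x,\nu_0}$ for $Q$-almost every $x$, then $\nu=\nu_0$.

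**Remark.** The moment bound in Condition 1 holds for bounded $(X,Z)$. In linear and logistic regression it holds when $X$ and $Z$ have four moments. Under Condition 1, standard likelihood theory gives the asymptotic linearity of the complete case estimators.

The Gehan estimator satisfies Condition 3. It minimizes a U-statistic with the convex kernel $\Delta_1\{U_2(\alpha)-U_1(\alpha)\}^+$. Such a minimizer is asymptotically linear if the subgradient is square integrable and the expected kernel has zero gradient and positive definite Hessian at $\alpha_0$ (Honoré and Powell, 1994; Bose, 1998). With $a_i=X_i'(\alpha-\alpha_0)$, the expected gradient is
$$E\Big\{(X_1-X_2)\int_{-\infty}^{\min(R_1-a_1,R_2-a_2)}q(u+a_1)S(u+a_2)\,du\Big\}.$$
Symmetrizing in the two subjects shows that it vanishes at $\alpha_0$ and has derivative
$$\tfrac12E\Big[(X_1-X_2)^{\otimes2}\Big\{(qS)(R_1\wedge R_2)+2\int_{-\infty}^{R_1\wedge R_2}q^2\Big\}\Big].$$
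This matrix is positive definite by Condition 1.

Condition 4 has no counterpart in Kong and Nan, and Theorem 2 does not use it. It is void if $\tau_S<\tau_G$. It also holds if $R$ has a density $g_R$ satisfying $E\{(1+|X|)^3\mid R=t\}g_R(t)\le KG(t)^{1/2}$ for all $t$, as it does for normal $X$. Indeed, $G^{1/2}$ is then Lipschitz, and Markov's inequality bounds the probability by
$$K\int\{G(t)^{1/2}+K|u|\}\min(1,\delta^3|u|^{-3})\,du.$$

Condition 6 forces $\gamma_0\neq0$. Conversely, if $\gamma_0\ne0$, it holds for normal and Poisson responses, because normal location mixtures and Poisson mixtures determine their mixing distributions.

For logistic regression with $h(t)=e^{-t}$ and $\gamma_0\ne0$, it suffices that one covariate has a density given the others and has nonzero coefficients in both models. To see this, let $\upsilon$ be the image of $\nu-\nu_0$ under $u\mapsto e^{-u}$. Varying that covariate shows that the analytic function
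$$t\mapsto\int\dot b(a_0+a_1t+a_2e^{-t}z)\,d\upsilon(z),\qquad a_1a_2\neq0,$$
vanishes on a set of positive measure, and hence everywhere. Every derivative of the logistic function is asymptotic to $\pm e^{-|x|}$ as $|x|\to\infty$. If the first nonzero moment of $\upsilon$ had order $k$, Taylor's formula would make the displayed function of exact order $e^{-(|a_1|+k)t}$ as $t\to\infty$. So all moments vanish, and $\upsilon=0$ because its support is compact.

# Supplementary Material

## S1. General tools

Probabilities are outer probabilities where necessary. We write $\lesssim$ for inequality up to a constant that does not depend on $n$ or the running arguments. We use three standard facts.

**(A)** For sets that are totally ordered by inclusion and whose union has probability at most $a$,
$$E\sup_A\Big|\sum_{i\le n}1(O_i\in A)-n\,\mathrm{pr}(O\in A)\Big|\le4(na)^{1/2}.$$
This follows from symmetrization and Doob's inequality for the resulting random walk.

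**(B)** Bounded VC-subgraph classes are Donsker, as are classes with polynomial $L_2$ bracketing numbers. So are sums and products of bounded Donsker classes (van der Vaart and Wellner, 1996, §§2.5, 2.6, 2.10).

**(C)** Let $z_n$ converge weakly in the supremum norm to a process with continuous paths on a compact metric space. Let $\mathcal L_n$ be random linear maps with norms $O_p(1)$. If $\mathcal L_nz=o_p(1)$ for every $z$ in a dense set of continuous functions, then $\mathcal L_nz_n=o_p(1)$. This follows by covering a compact set of limit paths with finitely many small balls. No independence is required.

## S2. Technical lemmas

By the Cauchy–Schwarz inequality, Condition 2 implies that $q$ is uniformly continuous and $q\le(IS)^{1/2}$. Thus $S^{1/2}$ is Lipschitz, and
$$\mathrm{pr}(|\varepsilon-t|\le a)\lesssim aS(t)^{1/2}+a^2.\tag{6}$$

For fixed $K_0$, put $\delta_n=K_0n^{-1/2}$, $\mathcal A_n=\{\alpha:|\alpha-\alpha_0|\le\delta_n\}$ and $d=\delta_n(1+|X|)$. Then $|U_i(\alpha)-U_i|\le d_i$ on $\mathcal A_n$. Also $\max_i d_i=o_p(1)$, since $E|X|^2<\infty$. Let $\bar N_\alpha(t)$ count the residuals $U_i(\alpha)\ge t$, and let $N_\alpha(J)$ count the uncensored residuals in $J$. Finally, put
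$$\mathcal E_n(t,x)=\hat S(t-x'\hat\alpha_n)-S(t-x'\alpha_0).$$

**Lemma 1.** *Suppose Conditions 1, 2 and 4 hold. For large $n$ there is a nondecreasing process $\zeta_n$ on $\{t:nH(t)\ge1\}$ such that*
$$\sup_{\alpha\in\mathcal A_n}|\hat S_\alpha(t)/S(t)-1|\le\zeta_n(t)\quad\text{whenever }\zeta_n(t)\le1,$$
$$E\{\zeta_n(t)\mid O_i\}\lesssim\{nH(t)\}^{-1/2},\qquad E\sup_{\alpha\in\mathcal A_n}\bar N_\alpha(t)\lesssim nH(t).$$

*Proof.* Put
$$p_n(t)=\mathrm{pr}(|U-t|\le d),\quad p_n^R(t)=\mathrm{pr}(|R-t|\le d),\quad a_n(t)^2=E\{(1+|X|)^21(R\ge t-d)\}.$$
If $|U-t|\le d$, then either $|\varepsilon-t|\le d$ and $R\ge t-d$, or $\varepsilon\ge t$ and $|R-t|\le d$. Apply (6) given $X$, then the Cauchy–Schwarz inequality and $\mathrm{pr}(R\ge t-d)\le G(t)+p_n^R(t)$. This gives
$$p_n(t)\lesssim\delta_na_n(t)H(t)^{1/2}+\delta_n^2a_n(t)^2+S(t)p_n^R(t).\tag{7}$$

Let $I_k=\{t:2^{-k-1}<H(t)\le2^{-k}\}$ and $n_k=2^{-k}n$, for those $k\ge0$ with $n_k\ge1$. This meaning of $n_k$ is local to the proof. Note that $\Lambda(I_k)\le\log2$. With $c_0=\mathrm{pr}(R>t_0)/8$, we claim that, for $t\in I_k$,
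$$\begin{gathered}
n\,\mathrm{pr}(\Delta=1,|U-t|\le d)\lesssim n_k^{1/2},\qquad n\,\mathrm{pr}(U+d\ge t)\lesssim n_k,\\
2c_0n_k-n\,\mathrm{pr}(U-d\ge t)\lesssim n_k^{1/2},\qquad n\int_{I_k}p_n\,d\Lambda\lesssim n_k^{1/2}.
\end{gathered}\tag{8}$$

On $t\ge t_0$, Condition 4 and (7) give $np_n(t)\lesssim n_k^{1/2}$, which yields all four bounds there.

On $t<t_0$ we have $G(t_0)S\le H\le S$. The first two bounds follow from (6) and $U\le\varepsilon$. The third follows from
$$\mathrm{pr}(U-d\ge t)\ge S(t)\,\mathrm{pr}(R-d\ge t_0)-\mathrm{pr}(|\varepsilon-t|\le d).$$
For the fourth, only the last term of (7) needs attention. Its integral over $I_k\cap(-\infty,t_0)$ is $\int qp_n^R\,dt\lesssim2^{-k/2}\delta_n$, because $q\lesssim2^{-k/2}$ there and $\int p_n^R\,dt=2Ed$. This proves (8).

Define
$$W_k=1+\sup_{\alpha\in\mathcal A_n}\Big[\sup_{J\subset I_k}\Big|N_\alpha(J)-n\int_JH\,d\Lambda\Big|+\int_{I_k}|\bar N_\alpha-nH|\,d\Lambda+\sup_{I_k}(2c_0n_k-\bar N_\alpha)^+\Big],$$
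where $J$ ranges over intervals, including singletons. Every count over an upper half-line lies between the corresponding counts of $U_i-d_i$ and $U_i+d_i$, which do not depend on $\alpha$. Fact (A) controls their fluctuations and (8) controls their means. Hence $EW_k\lesssim n_k^{1/2}$. Replacing one observation changes $W_k$ by at most 3, so also $E(W_k\mid O_i)\lesssim n_k^{1/2}$.

For $t\in I_l$ set $\zeta_n(t)=(8/c_0)\sum_{k\le l}W_k/n_k$. The two moment bounds follow by summation and from (8).

Suppose $\zeta_n(t)\le1$. For $k\le l$, we then have $\bar N_\alpha\ge c_0n_k$ on $I_k$. Each jump of the Nelson–Aalen estimator there is at most $W_k/(c_0n_k)\le1/2$. For $J=I_k\cap(-\infty,t]$,
$$\int_J\frac{dN_\alpha}{\bar N_\alpha}-\Lambda(J)=\int_J\frac{dN_\alpha-nH\,d\Lambda}{\bar N_\alpha}+\int_J\frac{nH-\bar N_\alpha}{\bar N_\alpha}\,d\Lambda.$$
Each term on the right is at most $W_k/(c_0n_k)$ in absolute value. For the first, use the fact that the superlevel sets of $1/\bar N_\alpha$ are intervals. Since $|\log(1-x)+x|\le x^2$ on $[0,1/2]$, summing over $k$ gives $|\log\hat S_\alpha(t)-\log S(t)|\le\zeta_n(t)/2$. The first assertion follows. ∎

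**Lemma 2.** *Suppose Conditions 1–4 hold and $\tau_S\le\tau_G$.*

*(a) For every $\delta>0$ there are events $\Omega_n$ with $\liminf\mathrm{pr}(\Omega_n)\ge1-\delta$ such that, for all $t$,*
$$E\big[1_{\Omega_n}\{|\mathcal E_n(t,X_i)|+\hat\pi_n\}\mid O_i\big]\lesssim r_n(1+|X_i|).$$

*(b) If (3) holds, then $\hat\pi_n=o_p(n^{-1/2})$.*

*(c) If (3) fails, then $\limsup\mathrm{pr}(\hat\pi_n\ge cr_n)>0$ for some $c>0$.*

*Proof.* For an integer $\ell\ge2$, let $t_n=\sup\{t:nH(t)\ge\ell\}$. The function $H$ is continuous on $[t_0,\infty)$, and $H(t+)\ge G(t_0)H(t)$ for $t<t_0$. Hence $\ell\le nH(t_n)\le\ell/G(t_0)$. Put
$$\Omega_n=\{\hat\alpha_n\in\mathcal A_n,\ \zeta_n(t_n)\le1/2,\ \bar N_{\hat\alpha_n}(t_n)\le\ell^2\}.$$
By Lemma 1, choosing first $K_0$ and then $\ell$ large makes $\mathrm{pr}(\Omega_n)$ as close to one as desired.

(a) On $\Omega_n$ we have $|\hat S-S|\le S\zeta_n$ up to $t_n$. Beyond $t_n$, including at infinity, $|\hat S-S|\le2S(t_n)\lesssim r_n$. Thus $E\{1_{\Omega_n}|\hat S(u)-S(u)|\mid O_i\}\lesssim r_n$ for all $u\le\infty$. With $u=t-X_i'\alpha_0$, the value $\hat S(t-X_i'\hat\alpha_n)$ lies between $\hat S(u+d_i)$ and $\hat S(u-d_i)$. The claim follows because $S$ is Lipschitz.

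(b) On $\Omega_n$, $n\hat\pi_n^2\le4nH(t_n)S(t_n)/G(t_n)\to0$.

(c) Failure of (3) implies $G(t)\to0$ as $t\uparrow\tau_S$, so $t_0<\tau_S$. For large $j$ choose $u_j$ with $H(u_j)=4^{-j}$, and put $\rho_j=S(u_j)/G(u_j)$. On $[u_{j-1},u_j]$ we have $S/G\le4\rho_j$, so $\limsup\rho_j>0$.

There are infinitely many $j$ with
$$\rho_j\ge\rho_{j-1}/2,\qquad \sup_{t\le u_j}S(t)/G(t)\lesssim\rho_j.$$
If $(\rho_j)$ is unbounded, take its record indices. Otherwise take a subsequence converging to its upper limit. For these $j$ let $n=4^j$. Since $(\rho_j/n)^{1/2}=S(u_j)$, we have $r_n\lesssim S(u_j)$.

Next, $G(u_{j-1})^2/G(u_j)^2=4\rho_j/\rho_{j-1}\ge2$. Therefore
$$\mathrm{pr}(\Delta=0,U\ge u_{j-1})\ge S(u_j)\{G(u_{j-1})-G(u_j)\}\ge(2^{1/2}-1)/n.$$
With probability at least $(2^{1/2}-1)(1-4/n)^{n-1}$, exactly one $U_i$ is at least $u_{j-1}$, and that subject is censored. Choose $K_0$ and $\ell$ so that $\Omega_n$ removes less than half of this probability.

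Both $a_n(u_{j-1})$ and $S(u_{j-1})$ tend to zero. Hence (7) and Condition 4 give $np_n(u_{j-1})\to0$. Thus, with probability tending to one, no residual crosses $u_{j-1}$ as $\alpha$ ranges over $\mathcal A_n$.

It follows that, with probability bounded away from zero, $\Omega_n$ occurs and the largest residual at $\hat\alpha_n$ is unique and censored. The product-limit factors beyond $t_n$ are then distinct factors of the form $1-1/k$ with $2\le k\le\ell^2$, after factors for tied residuals are split. So
$$\hat\pi_n\ge\hat S(t_n)\prod_{k=2}^{\ell^2}(1-1/k)\ge S(u_j)/(2\ell^2)\gtrsim r_n.\qquad∎$$

**Lemma 3.** *Suppose Conditions 1–3 hold and $\tau<\min(\tau_S,\tau_G)$. Put $M(t)=\Delta1(U\le t)-\Lambda(U\wedge t)$ and*
$$\omega_t=-S(t)\Big\{\int_{-\infty}^t\frac{dM}{H}+\iota_\alpha'\int_{-\infty}^tE(X\mid R\ge u)\,d\lambda(u)\Big\}.$$
*Then $E\omega_t^2\lesssim S(t)/G(t)$, with a constant free of $\tau$. Uniformly in $t\le\tau$, $\hat S(t)-S(t)=\mathbb P_n\omega_t+o_p(n^{-1/2})$, and $n^{1/2}\mathbb P_n\omega$ has a continuous Gaussian limit on $[-\infty,\tau]$. Uniformly in $u=t-x'\alpha_0\le\tau$ and $|x|\le\max_i|X_i|+K$, for any fixed $K$,*
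$$\mathcal E_n(t,x)=\mathbb P_n\{\omega_u+q(u)x'\iota_\alpha\}+(1+|x|)o_p(n^{-1/2}).\tag{9}$$

*Proof.* Define $M_\alpha$ as $M$ with $U(\alpha)$ in place of $U$. By (B), the class $\{M_\alpha(t):\alpha\in\mathbb R^p,t\le\tau\}$ is Donsker. Since $q$ is bounded, $\sup_{t\le\tau}E\{M_\alpha(t)-M(t)\}^2\to0$ as $\alpha\to\alpha_0$.

With $a=X'(\alpha-\alpha_0)$,
$$E\{M_\alpha(t)\mid X\}=\int_{-\infty}^{t\wedge(R-a)}\{q(u+a)-S(u+a)\lambda(u)\}\,du.$$
Use the uniform continuity of $q$, dominated convergence and the identity $\dot q+q\lambda=S\dot\lambda$. Uniformly in $t\le\tau$, they give
$$\mathbb P_nM_{\hat\alpha_n}(t)=\mathbb P_nM(t)+(\hat\alpha_n-\alpha_0)'\int_{-\infty}^tH(u)E(X\mid R\ge u)\,d\lambda(u)+o_p(n^{-1/2}).$$
After multiplication by $n^{1/2}$, this process has a continuous Gaussian limit.

The error of the Nelson–Aalen estimator is $\int_{-\infty}^t(n/\bar N_{\hat\alpha_n})\,d\mathbb P_nM_{\hat\alpha_n}$. Its integrand is monotone, bounded in probability, and converges to $1/H$ at continuity points of $H$. Integration by parts and (C), applied with smooth $z$, allow us to replace it by $1/H$. The limit is continuous, so the largest jump is $o_p(n^{-1/2})$. Hence $-\log\hat S$ has the same expansion, which gives the one for $\hat S$.

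Applying this with a slightly larger $\tau$ gives (9), because $\max_i|X_i|=o_p(n^{1/2})$.

For the variance bound, $E(\int_{-\infty}^t dM/H)^2=\int_{-\infty}^td\Lambda/H\le1/H(t)$. Also $|E(X\mid R\ge u)|\lesssim G(t)^{-1/2}$ for $u\le t$, and
$$\int_{-\infty}^t|d\lambda|\le\int_{-\infty}^t(|\dot q|/S+\lambda^2)\,du\le3\{I/S(t)\}^{1/2}.\qquad∎$$

Let $s(t)=[Y-\dot b\{D(t)'\theta\}]D(t)/\phi$, and abbreviate $f_{\theta,\phi}(Y\mid t,X)$ to $f(t)$. For a finite measure $F$ on $(C,\infty)$, define
$$\psi(\theta,\phi,F)=\Delta s(V)+(1-\Delta)\frac{\int sf\,dF}{\int f\,dF},\qquad 0/0=0.$$
Choose $K$ so that $\bar s=K(|Y|+B)B\ge1$ bounds $|s(t)|$ for $t\ge V$, $\theta\in\Theta$ and $\phi$ near $\phi_0$. Since $E(Y^2\mid X,T)\lesssim B^2$, we have $E\bar s^2<\infty$.

**Lemma 4.** *Suppose Condition 1 holds. Let $F_x$ and random $\hat F_x$ be subprobability measures with*
$$\sup_{t\ge C}|\hat F_x(t,\infty)-F_x(t,\infty)|\le(1+|x|)o_p(1)$$
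*uniformly in $x$. Let $\mathcal B=\{\Delta=1\}\cup\{F_X\ne0\}$. For every sequence $c_n\to0$,*
$$\mathbb P_n1_{\mathcal B}\sup_{\theta\in\Theta,\,|\phi-\phi_0|\le c_n}|\psi(\theta,\phi,\hat F_X)-\psi(\theta,\phi_0,F_X)|=o_p(1).$$
*The same holds for the first derivatives in $(\theta,\phi)$.*

*Proof.* For every $F$ we have $|\psi|\le\bar s$. A derivative of the ratio is a weighted mean of a derivative of $s$, plus a weighted covariance of $s$ with a derivative of $\log f$. The term $c(Y,\phi)$ cancels, and the derivatives are bounded by a multiple of $\bar s^2$.

Fix an observation in $\mathcal B$. After this cancellation, all integrands are jointly continuous in $(t,\theta,\phi)$ on a compact set, with $t\in[C,\infty]$. The limiting denominator is positive. Thus the largest difference, over $\theta$, over $|\phi-\phi_0|\le\delta$ and over measures within $\delta(1+|X|)$ of $F_X$, tends to zero with $\delta$. Dominated convergence and Markov's inequality finish the proof. ∎

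**Lemma 5.** *Suppose Conditions 1–3 and 5 hold.*

*(a) Uniformly on $(\mathcal X_0\cup\{*\})\times\mathcal N$,*
$$\mathbb Z_n(x,\nu):=n^{1/2}\{\hat m(x,\nu)-m(x,\nu)\}=n^{1/2}\mathbb P_n\xi_{x,\nu}+o_p(1),$$
*and $\mathbb Z_n$ has a continuous Gaussian limit. The difference $\xi_{x,\nu}-\partial_\theta m(x,\nu)'\iota_\theta$ is a function of $(X,V,\Delta)$.*

*(b) With $\kappa_\nu(x_1,x_2)=E(\xi_{x_1,\nu}\xi_{x_2,\nu})$, we have $\sup|\hat\kappa-\kappa_{\hat\nu}|=o_p(1)$ and $\sup|\hat\sigma^2-\sigma^2|=o_p(1)$.*

*(c) $\mathrm{pr}(\nu_0\in\hat{\mathcal N})\to1$. Under Condition 6, every neighbourhood of $\nu_0$ contains $\hat{\mathcal N}$ with probability tending to one.*

*Proof.* (a) Put $k(t)=\dot b\{D(t)'\tilde\theta_n\}$ at $X=x$, and $a=x'\hat\alpha_n$. Integration by parts gives
$$\hat S(C-a)\hat m(x,\nu)=k(C)\hat S(C-a)+\int_C^{\tau+a}\hat S(t-a)\,dk(t)+\hat S(\tau)\int\{k(u+a)-k(\tau+a)\}\,d\nu(u).$$
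Since $h$ is bounded and monotone on $[C,\infty)$ and $\dot h$ is uniformly continuous, $\dot h(\infty)=0$. The derivatives of $k$ in $t$ and $\theta$ are therefore continuous on the relevant compact sets, including $t=\infty$. Also $S(C-x'\alpha_0)\ge S(\tau)>0$.

Insert the expansions of Lemma 3. Up to $o_p(1)$, the process $\mathbb Z_n$ is a bounded linear function of $n^{1/2}\mathbb P_n(\iota_\theta,\iota_\alpha,\omega)$ that maps continuous paths to continuous paths. This proves (a).

The same formula with the conditional second moment of $Y$ in place of $k$ gives the uniform consistency of $\hat\sigma^2$. The conditional distribution function of $Y$ is monotone in $t$ and uniformly Lipschitz in the parameters. Using it in place of $k$ gives
$$\sup_{x,y,\nu}|\hat P_{x,\nu}(-\infty,y]-P_{x,\nu}(-\infty,y]|=O_p(n^{-1/2}).\tag{10}$$

(b) Centring the block processes at $m$ instead of $\hat m$ changes them by $o_p(1)$ uniformly. Indexed by $(x,\nu)$, they are then independent copies of $\mathbb Z_{n_1}$. Apply the law of large numbers on a finite net and use the asymptotic equicontinuity from (a). The empirical distributions of the sums and differences then converge to their normal limits in Lévy distance, uniformly in $(x_1,x_2,\nu)$. The medians of their squares converge uniformly as well, and polarization gives the claim.

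(c) By (10) and (B), $\mathrm{KS}(\nu_0)=O_p(n_0^{-1/2})$, which gives coverage. Let $\mathrm{KS}_0$ be the population version of $\mathrm{KS}$. The map $(x,\nu)\mapsto P_{x,\nu}$ is uniformly continuous in total variation. A finite net in $\mathcal N$ therefore shows that $\mathrm{KS}\to\mathrm{KS}_0$ uniformly in probability. The limit is continuous, and under Condition 6 it vanishes only at $\nu_0$. Compactness of $\mathcal N$ completes the proof. ∎

## S3. Proof of Theorem 1

### S3.1 Proof of consistency

For $t\ge C$, put $F_x(t,\infty)=S(t-x'\alpha_0)$ and $\hat F_x(t,\infty)=\hat S(t-x'\hat\alpha_n)-\hat\pi_n$. Lemma 3 and monotonicity give
$$\epsilon_n:=\sup_t|\hat S(t)-S(t)|+|\hat\alpha_n-\alpha_0|=o_p(1).$$
Thus Lemma 4 applies, with $\mathrm{pr}(\mathcal B)=1$.

The gradient of $pl_n$ is $\mathbb P_n\psi(\theta,\hat\phi_n,\hat F_X)$, which converges uniformly to $E\psi(\theta,\phi_0,F_X)$. Integrating along segments shows that $pl_n(\theta)-pl_n(\theta_0)$ converges uniformly to minus the Kullback–Leibler divergence between the observed-data laws at $\theta_0$ and $\theta$. This divergence is continuous. It vanishes only if $\Delta D(V)'(\theta-\theta_0)=0$ almost surely, that is, only at $\theta_0$. Hence $\hat\theta_n$ is consistent.

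### S3.2 Proof of the rate and asymptotic normality

Write $\psi=\psi(\theta_0,\phi_0,F_X)$ and $\hat\psi=\psi(\theta_0,\phi_0,\hat F_X)$. By the information identity,
$$A:=-E\partial_\theta\psi=E\psi^{\otimes2}\ge E\{\Delta s(V)^{\otimes2}\}>0.$$
With $A_\phi=E\partial_\phi\psi$, Taylor's formula and Lemma 4 give
$$\{A+o_p(1)\}(\hat\theta_n-\theta_0)=\mathbb P_n(\psi+A_\phi\iota_\phi)+\mathbb P_n(\hat\psi-\psi)+o_p(n^{-1/2}).\tag{11}$$

*An exact identity.* For a continuous function $k$ of bounded variation on $[C,\infty]$, let $dk^*$ be $dk$ plus an atom of size $k(C)$ at $C$. By Fubini's theorem,
$$\int k\,d(\hat F_X-F_X)=\int\{\mathcal E_n(t,X)-\hat\pi_n\}\,dk^*(t).$$
Put $g=\int f\,dF_X$. For a censored subject,
$$g(\hat\psi-\psi)=\int(s-\hat\psi)f\,d(\hat F_X-F_X),$$
even when $\hat F_X=0$. With $\mu_O=(1-\Delta)g^{-1}d\{(s-\psi)f\}^*$, it follows that
$$\hat\psi-\psi=\int(\mathcal E_n-\hat\pi_n)\,d\mu_O-(\hat\psi-\psi)\frac{1-\Delta}{g}\int(\mathcal E_n-\hat\pi_n)\,df^*.\tag{12}$$

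Differentiate $s$ and $f$ with respect to $z=h(t)$. Both $|\mu_O|$ and $(1-\Delta)\bar sg^{-1}|df^*|$ are then seen to be bounded by
$$\bar\mu_O(dt)=K(1-\Delta)g^{-1}(|Y|+B)^2B\,f(t)\,|dh^*|(t).$$
Given $X$, the subdensity of $Y$ on $\Delta=0$ is $g$, so the denominator cancels on taking expectations. With $B_0\le B$ denoting the value of $B$ at $V=C$,
$$E\{\bar\mu_O(dt)\mid X\}\lesssim B_0^3\,1(R<\tau_S)\,|dh^*|(t).\tag{13}$$
In particular, $E\{(1+|X|)\|\bar\mu_O\|\}<\infty$, where $\|\cdot\|$ is total mass.

*The remainder.* Since $|\hat\psi|\le\bar s$, we have $|\hat\psi-\psi|/\bar s\lesssim\min\{1,\epsilon_n(1+|X|)\|\bar\mu_O\|\}$. By Lemma 2(a), on $\Omega_n\cap\{\epsilon_n\le\delta\}$ the last term of (12) has absolute mean at most a constant times
$$r_nE\big[\min\{1,\delta(1+|X|)\|\bar\mu_O\|\}(1+|X|)\|\bar\mu_O\|\big].$$
The expectation tends to zero with $\delta$. The sample average of that term is therefore $o_p(r_n)$.

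*The linear term.* Write $u=t-X'\alpha_0$. Choose $\tau'<\tau_S<\tau''$, taking $\tau''=\infty$ if $\tau_S=\infty$. We split the first integral in (12) into four parts.

First, consider $u\ge\tau''$. With probability tending to one, $\mathcal E_n-\hat\pi_n$ vanishes there for all subjects, because every fitted residual is at most $\tau_S+o_p(1)$.

Second, consider the integral of $\mathcal E_n$ over $\tau'<u<\tau''$. On $\Omega_n$ its absolute mean is at most a constant times
$$r_nE\{(1+|X|)\bar\mu_O(\tau'<u<\tau'')\}.$$
This expectation tends to zero as $\tau',\tau''\to\tau_S$, by (13) and the continuity of $h$.

Third, the coefficient of $\hat\pi_n$ is $-\mathbb P_n\mu_O(u<\tau'')$. As $n\to\infty$ and then $\tau''\to\tau_S$, it converges to $Av$, where
$$v=A^{-1}E\Big\{1(R<\tau_S)\int\psi^c(y,X)f_{\theta_0,\phi_0}(y\mid\tau_S+X'\alpha_0,X)\,dy\Big\}.$$
Here $\psi^c$ is $\psi$ for a censored subject and $dy$ is the dominating measure. We have used $\int sf\,dy=0$.

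Fourth, by (9) and (C), the sample average of $\int_{u\le\tau'}\mathcal E_n\,d\mu_O$ equals $\mathbb P_n\chi_{\tau'}+o_p(n^{-1/2})$, where
$$\chi_{\tau'}(o)=E\int_{u\le\tau'}\{\omega_u(o)+q(u)X'\iota_\alpha(o)\}\,\mu_O(dt).$$
The expectation is over $O$ with $o$ fixed. The function $\chi_{\tau'}$ has mean zero and finite variance.

*Conclusion.* If $S/G$ is bounded, then $r_n=O(n^{-1/2})$. By the variance bound in Lemma 3 and (13), $\chi_{\tau'}$ converges in $L_2$ to a limit $\chi$ as $\tau'\uparrow\tau_S$. Then (11) gives
$$\hat\theta_n-\theta_0=\mathbb P_n\iota+v\hat\pi_n+o_p(n^{-1/2}),\qquad\iota=A^{-1}(\psi+\chi+A_\phi\iota_\phi).\tag{14}$$
If $S/G$ is unbounded, then $n^{-1/2}=o(r_n)$, and (11) gives
$$\hat\theta_n-\theta_0=v\hat\pi_n+o_p(r_n).\tag{15}$$
Parts (i) and (ii) follow from Lemma 2(a) and (b).

### S3.3 Proof of necessity

Let $\gamma_0\ne0$. The first coordinate of $\phi_0\psi^c(y,X)$ is $y$ minus a weighted mean of $\dot b\{D(t)'\theta_0\}$ over $t<\tau_S+X'\alpha_0$. This function of $t$ is strictly monotone. In the definition of $v$, the mean of $y$ is its value at the endpoint $\tau_S+X'\alpha_0$. The first coordinate of $Av$ therefore has the strict sign of $-\gamma_0$, and $v\ne0$.

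If $S/G$ is unbounded, part (iii) follows from (15) and Lemma 2(c).

Suppose $S/G$ is bounded but (3) fails. By Lemma 2, along a subsequence $n^{1/2}(\mathbb P_n\iota,\hat\pi_n)$ converges in distribution to a pair $(\mathbb G,W)$. Here $\mathbb G$ is centred normal, $W\ge0$ and $\mathrm{pr}(W>0)>0$. By (14), $n^{1/2}v'(\hat\theta_n-\theta_0)$ converges along this subsequence to $v'\mathbb G+|v|^2W$. Its mean is positive, possibly infinite, so it is neither centred normal nor zero. ∎

## S4. Proof of Proposition 1

Apply Lemma 4 with $\eta$ and $\hat\eta$ restricted to $(-\infty,\tau]$, and call the resulting limit measures $F_x^\tau$. Lemma 3 supplies the required convergence. If $R<\tau$, then $F_X^\tau\ne0$, because $q(\tau)>0$. A censored subject with $R>\tau$ is omitted unless $C-X'\hat\alpha_n<\tau$, and such subjects contribute $o_p(1)$. The gradient of $pl_n$ therefore converges uniformly to the continuous function $\Psi(\theta)=E\psi(\theta,\phi_0,F_X^\tau)$.

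At $\theta_0$, both $\Delta\psi$ and $(1-\Delta)\psi$ have mean zero given $X$. For a censored subject with $R<\tau$, the first coordinate of $\psi$ is a weighted average of $[Y-\dot b\{D(t)'\theta_0\}]/\phi_0$. Truncation deletes an upper range of $t$ that has positive weight. By strict monotonicity, this moves the average in the direction of $-\gamma_0$ for every such subject.

Hence $\Psi(\theta_0)\ne0$. With probability tending to one, $pl_n$ has no stationary point in a fixed neighbourhood of $\theta_0$. ∎

## S5. Proof of Theorem 2

Fix the coordinate $j$. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the inner product and norm of $L_2(Q_n)$.

### S5.1 Proof of root-$n$ consistency

With probability tending to one, $\hat{\mathcal N}$ contains both $\hat\nu$ and $\nu_0$. On that event,
$$n^{1/2}(\check\theta_{nj}-\theta_{0j})=\mathbb Z_n(*,\nu_0)-\langle\hat w,\mathbb Z_n(\cdot,\nu_0)\rangle_n+n^{-1/2}\sum_{i\in\mathcal J}\hat w(X_i)\{Y_i-m(X_i,\nu_0)\}+e_n,\tag{16}$$
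where $|e_n|\le n^{1/2}\Gamma_n(\hat w;\hat{\mathcal N})$.

The kernel $\kappa_{\hat\nu}$ is positive semidefinite, and $\sigma^2$ is bounded above and away from zero. By Lemma 5(b), there is $c>0$ such that, with probability tending to one, the quadratic part of $\hat{\mathcal V}$ is at least $c\|w\|_n^2$ and $\hat{\mathcal V}(w)\ge c\|w\|_n^2-1$ for all $w$. Comparing (2) with its value at zero gives
$$\|\hat w\|_n=O_p(1),\qquad\Gamma_n(\hat w;\hat{\mathcal N})=O_p(n^{-1/2}),\qquad\Gamma_n(\hat w;\mathcal N)=O_p(n^{-1/4}).\tag{17}$$

Condition on all the data except the responses $Y_i$ with $i\in\mathcal J$. Then $\hat w$ is fixed, and these responses are independent with means $m(X_i,\nu_0)$ and bounded variances. Every term in (16) is therefore $O_p(1)$. If $\gamma_0=0$, then $|\tilde\gamma_n|\le n^{-1/4}$ with probability tending to one. This proves (i).

### S5.2 Proof of asymptotic normality

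Assume Condition 6. Then $\gamma_0\ne0$, so $\hat w$ minimizes (2) with probability tending to one. Let $\mathcal V$ be the population version of $\hat{\mathcal V}$, formed from $\kappa_{\nu_0}$, $\sigma^2(\cdot,\nu_0)$ and $Q$. The middle term of (4) is uncorrelated with the other two, so $\mathcal V$ is the $j$th diagonal entry of (4). It is continuous and strongly convex, and has a unique minimizer $w_0$ in $\mathcal W$.

*The penalties vanish at $w_0$.* Up to a term free of $\nu$,
$$n^{1/2}\int w_0\hat m(\cdot,\nu)\,dQ_n=\langle w_0,\mathbb Z_n(\cdot,\nu)\rangle_n+n^{1/2}\int w_0m(\cdot,\nu)\,d(Q_n-Q).$$
The first process is bounded in probability and asymptotically equicontinuous in $\nu$, by Lemma 5(a).

For the second, let $m(x,u)$ denote $m(x,\nu)$ when $\nu$ is the point mass at $u$. Then $m(x,\nu)=\int m(x,u)\,d\nu(u)$. The function $u\mapsto m(x,u)$ is continuous, bounded and monotone, in a direction free of $x$. The class $\{w_0m(\cdot,u)\}$ therefore has polynomial bracketing numbers, and its empirical process is tight among the continuous functions on $[\tau,\infty]$. Its integral against $\nu$ is thus bounded in probability and asymptotically equicontinuous. Omitting $n_0=o(n^{1/2})$ subjects has no effect.

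Since $\hat{\mathcal N}$ shrinks to $\nu_0$, we obtain
$$n\,\Gamma_n(w_0;\hat{\mathcal N})^2=o_p(1),\qquad n^{1/2}\Gamma_n(w_0;\mathcal N)^2=o_p(1).\tag{18}$$
No rate of convergence for $\hat\nu$ is needed.

*The weights converge.* Let $2\nabla$ and $2\hat\nabla$ be the gradients of $\mathcal V$ and $\hat{\mathcal V}$ at $w_0$, so that
$$\nabla=\sigma^2(\cdot,\nu_0)w_0+\int\kappa_{\nu_0}(\cdot,x)w_0(x)\,dQ(x)-\kappa_{\nu_0}(*,\cdot).$$
Lemma 5 and the law of large numbers give $\|\hat\nabla-\nabla\|_n=o_p(1)$.

By optimality, $\nabla\in\mathcal W^\perp$. This space is the closed span of the differences $m(\cdot,\nu_1)-m(\cdot,\nu_2)$. For a finite combination $k$ of such differences, $\langle k,w_0\rangle_n=o_p(1)$ by the law of large numbers. Also $\langle k,\hat w\rangle_n=o_p(1)$, by (17) and Lemma 5(a). Approximating $\nabla$ in $L_2(Q)$ by such $k$, and using $\|\hat w-w_0\|_n=O_p(1)$, gives $\langle\hat\nabla,\hat w-w_0\rangle_n=o_p(1)$.

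Now compare (2) at $\hat w$ and $w_0$. By (18),
$$c\|\hat w-w_0\|_n^2+n\,\Gamma_n(\hat w;\hat{\mathcal N})^2\le-2\langle\hat\nabla,\hat w-w_0\rangle_n+o_p(1)=o_p(1).$$

*The limit.* It follows that $e_n=o_p(1)$. We may replace $\hat w$ by $w_0$ in (16), using the Cauchy–Schwarz inequality for the second term and the conditional variance for the third. By (C), we may then replace $Q_n$ by $Q$ in the second term. Hence $\check\theta_n$ is asymptotically linear. Its influence function is the one in (4), evaluated at the vector of coordinatewise minimizers.

For a vector $a$, the weight that minimizes the variance for $a'\theta$ is linear in $a$, because it minimizes a fixed quadratic form plus a term linear in $a$ over a fixed subspace. The coordinatewise minimizers therefore minimize $a'\Sigma(w)a$ for every $a$. In particular, $\Sigma_\tau\le\Sigma(0)=\Sigma_c$.

Finally, $\iota_\theta=\Sigma_c\Delta s(V)$ has mean zero given $(X,V,\Delta)$. Lemma 5(a) then gives $\mathrm{cov}(\iota_\theta,\xi_{x,\nu_0})=\Sigma_c\partial_\theta m(x,\nu_0)$. So $a'(\Sigma_c-\Sigma_\tau)a=0$ if and only if
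$$a'\Sigma_c\int w\,\partial_\theta m(\cdot,\nu_0)\,dQ=0\quad\text{for all }w\in\mathcal W.$$
Since $\Sigma_c$ is nonsingular, this proves (5). ∎
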